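# An $\mathcal O(T^{3/2-\varepsilon})$ Randomized Algorithm for the Lot-Sizing Problem with Constant Capacities and Arbitrary Inventory Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider single-item lot-sizing over $T$ periods with a constant production capacity, setup costs, linear production and holding costs, and time-varying inventory bounds. An $\mathcal O(T^3)$ algorithm is known when every storage bound is at least twice the capacity. We solve the problem exactly, for arbitrary bounds, with a Las Vegas algorithm using $\mathcal O(T^{3/2-\varepsilon})$ expected arithmetic operations, where $\varepsilon>0$ is a very small absolute constant. A simple deterministic $\mathcal O(T^2)$ algorithm is obtained along the way. We also show that any exponent below $3/2$ for arbitrary bounds entails a truly subcubic algorithm for the minimum-weight triangle problem.

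*Keywords:* Lot-Sizing, Constant Capacities, Inventory Bounds, Fine-Grained Complexity

## 1. Introduction

A lot-sizing plan decides how much of an item to produce in each of $T$ periods so that a known demand is met. Setup costs favour large batches, while holding costs, the production capacity and the size of the warehouse limit them. We study the case of a constant production capacity and time-varying storage upper bounds, denoted LS-CC-SUB, with no monotonicity assumption on the costs.

### 1.1. Related work

Without storage bounds, the problem was solved in $\mathcal O(T^4)$ time by Florian and Klein (1971) and in $\mathcal O(T^3)$ time by van Hoesel and Wagelmans (1996). Van Vyve (2007) extended the cubic bound to backlogging, and obtained $\mathcal O(T^2\log T)$ for Wagner–Whitin costs without backlogging. The recent frameworks of Mehiri et al. (2026) and Papadopoulos (2026) also take cubic time for a constant capacity. The latter allows stock limits drawn from a fixed number of levels.

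For the LS-CC-SUB, Wolsey (2006) gave an $\mathcal O(T^4)$ algorithm. Cubic time was reached by Akbalik et al. (2015) for Wagner–Whitin costs, and by Spitzer (n.d.) for general costs when storage is always at least twice the capacity. We know of no published subcubic algorithm for general costs, even without storage bounds.

Our algorithm uses the thin matrix product data structure with which Alman and Vassilevska Williams (2026) obtained the first truly subcubic algorithm for all-pairs shortest paths (APSP).

### 1.2. Contributions

Time is measured on a real RAM, with unit-cost arithmetic and comparisons. The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in $T$.

**Theorem 1.** *There is an absolute constant $\varepsilon>0$ such that the LS-CC-SUB, with arbitrary inventory bounds, is solved by a randomized algorithm that is always correct and runs in $\mathcal O(T^{3/2-\varepsilon})$ expected time.*

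The constant $\varepsilon$ is tiny and we do not optimize it, so the algorithm is of theoretical interest only.

Section 2 presents the model. Section 3 confines an optimal plan to a narrow corridor and describes the cost of reserving a period for fractional production. Section 4 shows how to examine many such periods at once, and section 5 proves Theorem 1. Section 6 shows that passing the exponent $3/2$ requires a subcubic algorithm for weighted triangles.

## 2. The Lot-Sizing Problem with Constant Capacities and Inventory Bounds

### 2.1. Mathematical model

Period $t$ has demand $d_t$, setup cost $s_t$, unit production cost $c_t$ and unit holding cost $h_t$. Given the capacity $C>0$ and the initial inventory $I_0$, the problem is

$$\min\sum_{t=1}^T (s_tz_t+c_tx_t+h_tI_t)$$

subject to

$$I_t=I_{t-1}+x_t-d_t,\qquad 0\le x_t\le Cz_t,\qquad \underline S_t\le I_t\le S_t,\qquad z_t\in\{0,1\}.$$

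The usual model has $\underline S_t=0$. Our algorithms accept any lower bounds, as well as $S_t=\infty$.

### 2.2. Simplifying assumptions

The following assumptions lose no generality. A negative setup cost is always paid, so we take $s_t\ge0$. We rescale so that $C=1$, and remove holding costs by adding $\sum_{u\ge t}h_u$ to $c_t$.

In terms of the cumulative production $X_t=x_1+\dots+x_t$, the inventory constraints read $L_t\le X_t\le U_t$. We intersect these intervals with $[0,T]$, so that integer parts can be found by binary search. We then append $T$ cost-free periods with bounds $[0,T]$ and require a final cumulative production of $T$. After renaming the horizon, $L_0=U_0=0$ and $L_T=U_T$ is an integer.

Feasibility is checked in linear time by propagating the interval of reachable values, and is assumed from now on. A plan costs $\sum_{t:x_t>0}(s_t+c_tx_t)$. A full batch in period $t$ costs $p_t=s_t+c_t$.

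### 2.3. Decomposition into subplans

An *anchor* is a pair $(u,L_u)$ or $(u,U_u)$. A period is *fractional* if $0<x_t<1$. A *subplan* is a feasible partial plan between two anchors with at most one fractional period. The next property goes back to Florian and Klein (1971) and Love (1973).

**Lemma 1.** *Some optimal plan is a concatenation of subplans.*

*Proof.* Fix an optimal set of setups and take an optimal vertex of the remaining linear program. Suppose that $t<t'$ are fractional and that the plan meets no anchor at the times in $[t,t')$. A small amount can then be moved between $t$ and $t'$ in either direction, which is impossible at a vertex. □

## 3. Results on the structure of an optimal plan

### 3.1. Proximity to a plan of full batches

A *path* is an integer sequence $Q$ whose *steps* $Q_t-Q_{t-1}$ are $0$ or $1$. Its cost is $\sum_tp_t(Q_t-Q_{t-1})$. Let $N$ be a cheapest path with $\lfloor L_t\rfloor\le N_t\le\lceil U_t\rceil$ for all $t$. It exists, because $\lfloor X\rfloor$ is such a path for any feasible plan $X$.

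The path $N$ is computed in $\mathcal O(T\log T)$ time in the standard way. The least cost of reaching level $k$ at time $t$ is convex in $k$, and we keep its successive differences in a balanced tree. Period $t$ inserts $p_t$, and the bounds delete differences at both ends. The rank at which $p_t$ was inserted tells which levels use period $t$, which allows backtracking.

**Theorem 2.** *Some optimal plan satisfies $|X_t-N_t|\le3$ for all $t$.*

*Proof.* We use two operations on a plan.

*Adding a unit.* If $\sum_{t\in\mathcal A}(1-x_t)\ge1$, one unit can be added within $\mathcal A$ at cost at most $\max_{\mathcal A}p_t$. If some $x_t$ is zero, use a full batch there. Otherwise all setups are paid, and spreading the unit costs at most $\max_{\mathcal A}c_t\le\max_{\mathcal A}p_t$.

*Removing a unit.* If $x_t>0$ on $\mathcal B$ and $\sum_{t\in\mathcal B}x_t\ge1$, one unit can be removed within $\mathcal B$ with a saving of at least $\min_{\mathcal B}p_t$. Choose $t\in\mathcal B$ with the smallest $c_t$, cancel its production, and remove $1-x_t$ from the other periods. This saves at least $s_t+c_t$.

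The set of optimal plans is compact. Choose one minimizing $\sum_t|\delta_t|$, where $\delta=N-X$. Note that $\delta_0=\delta_T=0$.

Suppose $\delta_m>3$, and let $[i,j)$ be the maximal interval containing $m$ on which $\delta\ge2$. Let $\mathcal A$ consist of the periods of $[i,m]$ where $N$ has step 1. Let $\mathcal B$ consist of the periods of $(m,j]$ where $N$ has step 0 and $x_t>0$. Then

$$\sum_{\mathcal A}(1-x_t)\ge\delta_m-\delta_{i-1}>1,\qquad \sum_{\mathcal B}x_t\ge\delta_m-\delta_j>1.$$

Moving a batch of $N$ from $t\in\mathcal A$ to $t'\in\mathcal B$ lowers $N$ by one on part of $[i,j)$, where it stays above $X$. The move is therefore feasible, and $p_t\le p_{t'}$.

Now add a unit to $X$ within $\mathcal A$ and remove one within $\mathcal B$. The cost does not increase. The plan rises by at most one on $[i,j)$, rises by exactly one at $m$, and is unchanged elsewhere. It is feasible because $N_u-1<U_u$. It is also closer to $N$, a contradiction.

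If $\delta_m<-3$, take the maximal interval $[i,j)\ni m$ on which $\delta\le-2$. Define $\mathcal B$ within $[i,m]$ and $\mathcal A$ within $(m,j]$ by the same conditions. Both sums again exceed one. Moving a batch of $N$ from $\mathcal A$ to $\mathcal B$ raises $N$ but keeps it below $X$, so $\max_{\mathcal A}p_t\le\min_{\mathcal B}p_t$. The two operations now lower $X$ by at most one. This is feasible because $N_u+1>L_u$, and gives the same contradiction. □

From now on, the bounds are intersected with $[N_t-3,N_t+3]$, and anchors refer to these tightened bounds. We write anchor $a$ as $(u_a,k_a+r_a)$, with integer *level* $k_a$ and *residue* $r_a\in[0,1)$.

**Corollary 1.** *The LS-CC-SUB is solvable deterministically in $\mathcal O(T^2)$ time.*

*Proof.* By Lemma 1, we may assume that each $X_t$ has the residue of an anchor. This leaves $\mathcal O(T)$ states per period. Once the residues are sorted, the recurrence

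$$V_t(X)=\min\Big\{V_{t-1}(X),\ s_t+c_tX+\min_{X-1\le X'\le X}\big(V_{t-1}(X')-c_tX'\big)\Big\}$$

takes $\mathcal O(T)$ time per period with a sliding-window minimum. □

### 3.2. Reserving a period for fractional production

Level $k$ is *$r$-admissible* at time $u$ if $L_u\le k+r\le U_u$. Only the seven levels $N_u-3,\dots,N_u+3$ can be admissible for $r\in[0,1)$. Let $M_r(u,u')[k,k']$ be the least cost of a path from level $k$ at time $u$ to level $k'$ at time $u'$ that is $r$-admissible throughout. It is infinite if there is no such path, in particular if $u>u'$.

The *periods* of an interval $I=[u,u']$ are $u+1,\dots,u'$, and $|I|=u'-u$. The residues split into $\mathcal O(|I|)$ intervals, called *classes*, on which admissibility during $I$ is constant. We tabulate $M_r$ for every dyadic interval and each of its classes, by $(\min,+)$ products of $7\times7$ matrices. This takes $\tilde{\mathcal O}(T)$ time, after which any value of $M_r$ is available in $\tilde{\mathcal O}(1)$ time.

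A fractional period changes the level by some $\xi\in\{0,1\}$. Fix $\xi$, an interval $I=[u,u']$ and end levels $k_1,k_2$. For a period $t$ of $I$, put

$$H_r(t)=s_t+\xi c_t+\min_k\big\{M_r(u,t-1)[k_1,k]+M_r(t,u')[k+\xi,k_2]\big\}.$$

A *list* is a collection of entries $(t,\sigma)$, where $t$ is a period and $\sigma$ is a real number. A *rule* is a triple $(A,J,\omega)$ made of a pointer to a list $A$, an interval $J$ of residues and a real number $\omega$.

The next lemma compresses $H$ into few rules. It starts from a single-batch exchange, as used by van Hoesel and Wagelmans (1996) and Spitzer (n.d.), and from a lattice argument in the style of Topkis (1978).

**Lemma 2.** *In $\tilde{\mathcal O}(|I|)$ time one can build lists of total size $\tilde{\mathcal O}(|I|)$ and $\tilde{\mathcal O}(|I|)$ rules such that, for all periods $t$ of $I$ and all $r\in[0,1)$,*

$$H_r(t)=M_r(u,u')[k_1,k_2]+\min\{\sigma+\omega:\ (A,J,\omega)\text{ a rule},\ r\in J,\ (t,\sigma)\in A\}.\tag{1}$$

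*For each $(t,r)$, this minimum has only $\tilde{\mathcal O}(1)$ terms.*

*Proof.* The value $H_r(t)$ is $(1-\xi)s_t$ plus the least cost of an admissible path from $k_1$ to $k_2$ with step $\xi$ at $t$. If $M_r(u,u')[k_1,k_2]=\infty$, both sides of (1) are infinite. Call the other residues feasible.

*Monotonicity.* Let $r\le r'$ be feasible, with optimal paths $Q$ and $Q'$. Then $\min(Q,Q')$ is an $r'$-admissible path and $\max(Q,Q')$ is an $r$-admissible path. Their total cost is that of $Q$ and $Q'$, so both are optimal. Hence each feasible $r$ has a pointwise lowest optimal path $Q^r$, and $Q^r$ is non-increasing in $r$.

Thus each $Q^r_t$ changes at most six times. It is the smallest $k$ minimizing $M_r(u,t)[k_1,k]+M_r(t,u')[k,k_2]$, so its changes are found by binary search over the feasible classes.

The *status* of period $t$ records the step of $Q^r$ at $t$ and whether the levels $Q^r_t\pm1$ are admissible. It changes $\mathcal O(1)$ times with $r$. Extend the statuses to infeasible residues without adding changes.

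*Exchange.* Put $\eta=2\xi-1$ and suppose that $Q=Q^r$ has step $1-\xi$ at $t$. Let $Q'$ be a cheapest admissible path with step $\xi$ at $t$, if one exists. The sequence $\Delta=\eta(Q'-Q)$ vanishes at both ends and increases by one at $t$.

If $\Delta_t\ge1$, let $j$ be the first later period where $\Delta$ decreases. Otherwise $\Delta_{t-1}\le-1$, and we let $j$ be the last earlier such period. In both cases $\Delta$ is non-zero and of constant sign on $[\min(t,j),\max(t,j))$.

Swap steps $t$ and $j$ in both paths. This moves each path one unit towards the other on that interval, so admissibility and total cost are preserved. Since $Q$ is optimal, the modified $Q$ costs no more than $Q'$. The extra cost of forcing step $\xi$ at $t$ is therefore the minimum of $\eta(p_t-p_j)$ over the admissible swaps of $t$ with a period $j$ of step $\xi$.

*Lists.* Bisect $I$ recursively. For each resulting subinterval and each step value, build a segment tree on the residues. It stores each period of the subinterval under the $\mathcal O(1)$ residue intervals where the period has that step. The nodes of these trees are our lists, with $\sigma=(1-\xi)s_t$ for step $\xi$ and $\sigma=(1-\xi)s_t+\eta p_t$ for step $1-\xi$.

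Their total size is $\tilde{\mathcal O}(|I|)$. For given $r$, the periods of any time range that have a given step form a disjoint union of $\tilde{\mathcal O}(1)$ lists.

*Rules.* For each subinterval $I'$ of the bisection, split $[0,1)$ into $\mathcal O(|I'|)$ intervals $J$ on which all statuses in $I'$ are constant. Fix $J$, and consider the swaps with $t$ in a specified half of $I'$ and $j$ in the other half.

All these swaps shift the path in the same direction. A swap is admissible exactly when no time in $[\min(t,j),\max(t,j))$ blocks that shift. This restricts $t$ and $j$ independently to two ranges adjacent to the midpoint. Let $\omega$ be the least value of $-\eta p_j$ over the eligible $j$. If there is one, create a rule $(A,J,\omega)$ for each of the $\tilde{\mathcal O}(1)$ lists making up the eligible $t$.

For $I'=I$, also create rules with $\omega=0$ for the periods that already have step $\xi$.

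Ranges and minima are maintained in balanced trees while sweeping $r$, in $\tilde{\mathcal O}(|I'|)$ time. Every pair $t\ne j$ is separated by some bisection, which proves (1). For fixed $(t,r)$, each depth of the bisection contributes $\mathcal O(1)$ terms. □

## 4. Examining many fractional periods at once

All sizes in this section are at most polynomial in $T$, and notation introduced inside a proof is local to it.

### 4.1. Thin matrix products

Theorem 3 of Alman and Vassilevska Williams (2026) gives a data structure like the one below for some $\gamma>0$. We need $\gamma$ arbitrarily large, which their construction provides for sufficiently thin products. We give the proof for completeness; its ideas are theirs.

**Lemma 3.** *For all constants $\gamma,q>0$, two 0/1 matrices $\mathsf X$ and $\mathsf Y$ of sizes $R\times D$ and $D\times R'$, with $D\ge2$, can be preprocessed in time $\mathcal O(RR'/D^\gamma)+(R+R')D^{\mathcal O(1)}$ so that any entry of $\mathsf{XY}$ is computed in $\mathcal O(D^q)$ time.*

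*Proof.* Let $P$ and $Q$ be $3\times3$ matrices whose upper-left $2\times2$ blocks each hold four *inner* variables. Complete $P$ so that its third column and all its column sums vanish. Complete $Q$ so that its third row and all its row sums vanish. With *outer* variables $x_i,y_j$, the identity of Schönhage (1981) reads

$$\sum_{i,j\le3}(x_i+P_{ij})(y_j+Q_{ij})+\Big(-\sum_ix_i\Big)\Big(\sum_jy_j\Big)=\sum_{i,j\le2}P_{ij}Q_{ij}.\tag{2}$$

Index the ten products on the left by $\Sigma=\{1,2,3\}^2\cup\{0\}$. Let $\varphi_\tau(w)$ and $\psi_\tau(w)$ be the coefficients of variable $w$ in the two factors of product $\tau$.

Pad $D$ to $4^m$. Choose a constant $\theta\in(0,1/2)$ so small that, with $h=\lceil\theta m\rceil$,

$$\sum_{i\le h}\binom mi9^i=\mathcal O(D^{q/2}).$$

Choose an integer constant $c\ge19$ such that $\rho=9/(c-1)$ satisfies $2\rho^\theta\le4^{-\gamma-1}$. Put $\ell=cm$, $b=\lfloor\binom\ell m^{1/2}\rfloor$ and $n_0=b\,3^{\ell-m}=D^{\mathcal O(1)}$. Assign distinct $m$-element sets $S_{\alpha\beta}\subseteq\{1,\dots,\ell\}$ to the pairs $\alpha,\beta\le b$.

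Split the rows of $\mathsf X$ and the columns of $\mathsf Y$ into bands of $n_0$, padding with zeros. Within a band, index rows by $(\alpha,\mathbf i)$ and columns by $(\beta,\mathbf j)$, where $\mathbf i,\mathbf j\in\{1,2,3\}^{\ell-m}$. Index the inner dimension by words $\mathbf k$ of $m$ inner variables.

For a row band, define an array $a$ on words of $\ell$ left variables. The word spelling $\mathbf k$ on $S_{\alpha\beta}$ and $x_{\mathbf i}$ elsewhere receives $\mathsf X[(\alpha,\mathbf i),\mathbf k]$, and all other words receive zero. For a column band, define $a'$ likewise from $\mathsf Y[\mathbf k,(\beta,\mathbf j)]$. In $D^{\mathcal O(1)}$ time per band, tabulate for all $\tau\in\Sigma^\ell$

$$\hat a(\tau)=\sum_wa(w)\prod_l\varphi_{\tau_l}(w_l),\qquad \hat a'(\tau)=\sum_wa'(w)\prod_l\psi_{\tau_l}(w_l).$$

For a pair of bands and a pattern $\pi\in(\Sigma\cup\{*\})^\ell$, let $Z(\pi)$ be the sum of $\hat a(\tau)\hat a'(\tau)$ over all $\tau$ matching $\pi$.

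Take $\pi$ with stars on $S_{\alpha\beta}$ and the successive pairs of $(\mathbf i,\mathbf j)$ elsewhere. By (2), each star selects matching inner variables. Words with a non-zero value have exactly $m$ inner variables, so the other positions select $x_{\mathbf i}$ and $y_{\mathbf j}$. Hence $Z(\pi)$ is the entry $((\alpha,\mathbf i),(\beta,\mathbf j))$ of the product.

For each pair of bands, store $Z$ in a trie for all patterns with at most $m-h$ positions in $\{*,0\}$. A star-free value is a single product. Any other is the sum of ten stored values with fewer stars. The number of stored patterns is

$$\sum_{i\le m-h}\binom\ell i2^i9^{\ell-i}\le2^{m+1}\rho^h\binom\ell m9^{\ell-m}=\mathcal O(n_0^2D^{-\gamma-1}),$$

because lowering $i\le m$ by one multiplies $\binom\ell i9^{\ell-i}$ by at most $\rho\le1/2$. Each pattern costs $\mathcal O(\ell)$ time, which gives the preprocessing bound.

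To answer a query, expand its stars from left to right. Stop when $h$ stars have been replaced by non-zero symbols, so that the value is stored, or when no star remains. There are at most $\sum_{i\le h}\binom mi9^i$ terminal patterns, so the time is $\mathcal O(D^q)$. □

### 4.2. Minimizing over small sets

Production costs multiply a unit price by a quantity, so the comparisons we need are not additive. We handle them by geometric partitioning, following the treatment of $(\min,+)$ products by Fredman (1976) and Chan (2010). The use of counting queries for real inputs follows Chan et al. (2022).

**Lemma 4.** *Consider $R$ rows, each holding at most $D$ pairs $(c_i,\sigma_i)$, and $R'$ columns, each holding at most $D$ pairs $(f_j,\beta_j)$, where $D\ge2$. After $\tilde{\mathcal O}(RR'/D^3+(R+R')D^{\mathcal O(1)})$ preprocessing, the value*

$$\min_{i,j}\{\sigma_i+\beta_j+c_i(f_j+y)\}$$

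*is computed for any row, column and real $y$ in $\tilde{\mathcal O}(\sqrt D)$ expected time.*

*Proof.* Repeat pairs so that there are exactly $D$ in each row and column. The $D^2$ affine functions of $y$ are the *candidates*, named by $(i,j)$.

A *marker* is $-\infty$, $+\infty$, or a pair of candidate names standing for the abscissa where they cross. The *reference point* of markers $\zeta\le\zeta'$ is their midpoint. It is instead $\zeta+1$, $\zeta'-1$ or $0$ when $\zeta'$, $\zeta$ or both are infinite. Consider the following predicates of a row and a column, declared false if a crossing involved is undefined:

(a) $\zeta<\zeta''<\zeta'$, for three markers;

(b) one candidate is strictly below another at the reference point of two markers.

There are $G=D^{\mathcal O(1)}$ predicates. After clearing denominators, each is decided by the signs of $\mathcal O(1)$ bounded-degree polynomials in $\mathcal O(1)$ numbers of the row and the column. Take the monomials in the row's numbers as coordinates. The row becomes a point of $\mathbb R^k$ with $k=\mathcal O(1)$, and the column becomes $\mathcal O(1)$ affine functions.

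We use the cutting theorem of Chazelle (1993). Given $H\ge\rho$ hyperplanes in $\mathbb R^k$, it covers the space in $\mathcal O(H\rho^{k-1})$ time by $\mathcal O(\rho^k)$ possibly unbounded simplices, the interior of each meeting at most $H/\rho$ hyperplanes.

Take $\rho=GD^5$. If $R'\le\rho$, store the lower envelope of the candidates for every row and column, and stop. Otherwise build a cutting for each predicate, and assign each row to a relatively open face containing its point. An affine function without constant sign on such a face also changes sign in the interior of its simplex. So each face has $\mathcal O(R'/\rho)$ *conflicting* columns, for which some sign is not constant. Faces and conflicts are found by brute force in $(R+R')D^{\mathcal O(1)}$ time.

Only $\mathcal O(RR'/D^5)$ row–column pairs conflict for some predicate. Store the lower envelope for each of them, in $\tilde{\mathcal O}(RR'/D^3)$ total time. For any other pair, the truth value of a predicate equals

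$$\sum_{\text{faces}}[\text{the row is assigned to the face}]\cdot[\text{the predicate holds on the face for the column}].$$

The number of true predicates in any fixed set is thus an entry of a product of 0/1 matrices with inner dimension $D^{\mathcal O(1)}$.

Arrange predicates (a) in sequences indexed by $\zeta''$, and predicates (b) in sequences indexed by the first candidate. Apply Lemma 3 to every prefix of every sequence. With $q$ small enough and $\gamma$ large enough, these $D^{\mathcal O(1)}$ structures fit the preprocessing bound and return each count in $\mathcal O(\sqrt D)$ time. By binary search on prefixes, we can sample a true predicate of a sequence uniformly, or learn that there is none.

To answer a query, start with $(\zeta,\zeta')=(-\infty,+\infty)$. Repeatedly sample a crossing in this interval, compare it with $y$, and keep the side containing $y$. Stop when no crossing remains, or when the crossing equals $y$, in which case it becomes both markers. The candidates now have the same order at $y$ as at the reference point.

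Starting from any candidate, repeatedly sample a strictly lower one using (b), until none exists. Both phases take $\mathcal O(\log D)$ expected rounds. □

### 4.3. Testing a list against a concave function

A *concave function* will mean a minimum of finitely many affine functions of $c$, stored piece by piece. Its *size* is its number of pieces. A *chain* is a sequence of concave functions $P_1,\dots,P_e$ such that all slopes of $P_i$ are at most all slopes of $P_{i+1}$, or the reverse of such a sequence.

Given *offsets* $w_i\in\mathbb R\cup\{\infty\}$, the *envelope* of the chain is $\min_i(w_i+P_i)$. Each difference $P_i-P_j$ is monotone, so the crossing of two shifted functions is found by binary search. The usual stack algorithm for lines of sorted slopes therefore applies. In $\tilde{\mathcal O}(e)$ time it divides $\mathbb R$ into at most $e$ intervals, each with a single minimizing index.

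A *profile* $B$ is a pair of chains, with total size $|B|$ and $e(B)$ functions. A *test* specifies a list $A$, a profile $B$ and offsets. With $\Phi$ the sum of the two envelopes, it asks for all $(t,\sigma)\in A$ such that $\sigma+\Phi(c_t)<0$. Let $z$ be the number of answers.

**Lemma 5.**

*(i) After $\tilde{\mathcal O}(|A|)$ preprocessing, $A$ can be tested against an explicit concave function $\Phi$, shifted by any constant, in $\tilde{\mathcal O}(\min(|A|,|\Phi|)+z)$ time.*

*(ii) There is an integer constant $\kappa\ge2$ with the following property. Consider $q_1$ lists of total size $n_1$, $q_2$ profiles of total size $n_2$, and an integer $\mu\ge2$. After preprocessing in time*

$$\tilde{\mathcal O}\big((n_1+n_2)\mu^\kappa+(q_2n_1+q_1n_2)/\mu\big),$$

*any test takes $\tilde{\mathcal O}\big((|A|+|B|)/\mu+(e(B)+z)\mu^\kappa\big)$ expected time.*

*Proof.* (i) Sort $A$ by $c_t$ and build a balanced tree whose nodes store the lower envelopes of the lines $f\mapsto\sigma+c_tf$. If $|A|\le|\Phi|$, check every entry. Otherwise, for each piece $\beta+fc$ of $\Phi$, take the $\mathcal O(\log T)$ nodes covering its range of $c$. Descend wherever the stored envelope at $f$ is below $-\beta$.

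(ii) Put $D=\mu^2$. Sort each list by $c_t$ and cut it into *chunks* of $D$ entries. These are the rows.

For each profile, sort all breakpoints of its functions, with multiplicity, and cut $\mathbb R$ at every $D$-th one into half-open *buckets*. A function is *active* in a bucket if it has a breakpoint in the bucket's interior. A column is a bucket together with at most one active function from each chain. It holds the at most $D$ pieces of their sum on the bucket, an empty sum being zero. Each bucket has $\mathcal O(D^2)$ columns.

A chunk and a bucket *meet* if their ranges of $c$ intersect. There are $\mathcal O(q_2n_1+q_1n_2)$ meeting pairs. Two such ranges intersect exactly when one contains the left end of the other. Segment trees on the left ends therefore cover the meeting pairs by complete bipartite graphs made only of meeting pairs. Each pair is covered at most twice, and each chunk or bucket occurs in $\mathcal O(\log T)$ graphs. Applying Lemma 4 to each graph, with buckets replaced by their columns, gives the preprocessing bound.

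For a test, compute the intervals of the two envelopes and merge them with the buckets and chunks. This gives $\mathcal O(e(B)+(|A|+|B|)/D)$ segments, each with one chunk, one bucket and one minimizing function from each chain.

An inactive function is affine on the bucket. On a segment we thus have

$$\Phi(c)=w+yc+\min_j(\beta_j+f_jc)$$

for one column and two known numbers $w,y$. By concavity, the right side is at least $\Phi(c)$ for all real $c$.

Query Lemma 4 for the chunk, the column and $y$, in $\tilde{\mathcal O}(\mu)$ expected time. Mark the chunk if the result is below $-w$. Every answer lies in a marked chunk, and every marked chunk contains an answer. Scanning each marked chunk once costs $\tilde{\mathcal O}(zD)$. □

## 5. Dynamic resolution of the LS-CC-SUB

### 5.1. Reduction to listing improving pairs

Let $\alpha_b$ be the least cost of reaching anchor $b$ from $(0,0)$ by subplans. We compute these labels by divide and conquer on time: solve the first half, update the second half through the subplans that start in the first, then solve the second half.

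Consider one update. Let $n$ be the smallest power of 16 that is at least the number of anchors in its time range. We measure time from the start of that range. Within the update, set $\alpha_a=\infty$ for the anchors of the second half, and put

$$f_a(u,k)=\alpha_a+M_{r_a}(u_a,u)[k_a,k].$$

Subplans without a fractional period join anchors of equal residue. For each residue and each level $k$ at the splitting time $u$, minimize $f_a(u,k)$ over the anchors of that residue. Then add $M_{r_b}(u,u_b)[k,k_b]$ for each $b$ of that residue. This takes $\tilde{\mathcal O}(n)$ time.

For the other subplans, treat $\xi=0$ and $\xi=1$ separately. Order the anchors by increasing residue if $\xi=0$ and by decreasing residue if $\xi=1$, breaking ties arbitrarily. Write $\prec$ for this order and define

$$\operatorname{val}(t,b)=\min_{a\prec b,\ k}\big\{f_a(t-1,k)+s_t+c_t(\xi+r_b-r_a)+M_{r_b}(t,u_b)[k+\xi,k_b]\big\}.$$

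The quantity $\xi+r_b-r_a$ lies in $[0,1]$. Every finite term is therefore at least the cost of a feasible concatenation of subplans. Conversely, every subplan with a fractional period appears with its exact cost for one value of $\xi$. It remains to compute $\min_t\operatorname{val}(t,b)$ for all $b$.

Given a set $\mathcal T$ of periods and finite thresholds $\tau_b$, call $(t,b)$ *improving* if $t\in\mathcal T$ and $\operatorname{val}(t,b)<\tau_b$.

**Theorem 3.** *There is a constant $\kappa'$ such that, for any power of two $g\ge2$ with $g^{\kappa'}\le n^{1/4}$, the $z$ improving pairs and their values can be listed in expected time*

$$\tilde{\mathcal O}\big(n^{3/2}/g+(n^{5/4}+z)g^{\kappa'}\big).$$

The proof occupies sections 5.2 to 5.4. With $\kappa$ from Lemma 5, it uses

$$K=\sqrt n,\qquad E=n^{1/4},\qquad Y=g^{2\kappa+1},\qquad m=gY(g^3Y)^\kappa.$$

The constant $\kappa'$ is defined by $g^{\kappa'}=(mg^3Y)^{\kappa+1}$.

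### 5.2. A tree on the residues

A *node* of size $\nu$ is a dyadic range of $\nu$ consecutive anchors in the order $\prec$, the last range possibly being shorter. We only use sizes $\nu\le Kg$. Let $r_v$ be the residue of the first anchor of node $v$, and put

$$F_v(u,k;c)=\min_{a\in v}\{f_a(u,k)-cr_a\},$$

$$G_v(u,k;c)=\min_{b\in v}\{M_{r_b}(u,u_b)[k,k_b]-\tau_b+cr_b\}.$$

Time $u$ is an *event* of $v$ if an anchor of $v$ has time $u$, or if two residues of $v$ have different admissible levels at $u$. Each of $\lceil L_u-r\rceil$ and $\lfloor U_u-r\rfloor$ changes at most once on $[0,1)$. So $u$ is an event of at most four nodes of each size, and each size has $\mathcal O(n)$ events.

**Chains.** Cut time at the multiples of $n^{3/4}$ into *epochs*. For node $v$, cut further at every $E$-th event. The resulting closed intervals are the *windows* of $v$. The nodes of size $\nu$ have $\mathcal O(n^{5/4}/\nu+n^{3/4})$ windows in total.

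For a window $[u^-,u^+]$, split $v$ into $\mathcal O(E)$ runs of consecutive anchors such that:

- each run lies in one child of $v$, if $v$ has children;
- the residues of a run have the same admissible levels throughout the window;
- an anchor whose time lies in the window forms a run by itself.

A singleton run of the last kind contributes $-cr_a$ to $F_v(u,k;c)$, with offset $f_a(u,k)$. For any other run $P$, any residue $r$ in it and any $u$ in the window,

$$F_P(u,k;c)=\min_{k'}\{F_P(u^-,k';c)+M_r(u^-,u)[k',k]\}.\tag{3}$$

For each $k'$, the finite functions $F_P(u^-,k';\cdot)$ and the singleton functions $-cr_a$ form a chain, since the runs are ordered by residue. Thus at any time of the window, the function $F$ of $v$, or of either child, is the minimum of envelopes of seven fixed *forward* chains. Their offsets are computed in $\tilde{\mathcal O}(E)$ time.

Working from $u^+$ gives seven *backward* chains for $G$. For each node size, all chains have total size $\mathcal O(n^{5/4}+n^{3/4}\nu)=\mathcal O(n^{5/4}g)$.

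**Evaluation.** Store the envelope intervals of $F_v$ and $G_v$ at all window ends and at all times within distance one of an event. This takes $\tilde{\mathcal O}(n^{5/4}g)$ time. Any other time is joined to the nearest stored time on either side by an interval free of events. On that interval, the analogue of (3) holds for the whole node. Hence any value of $F_v$ or $G_v$ is available in $\tilde{\mathcal O}(1)$ time.

By descending the tree, we can also list the anchors of $v$ whose term in $G_v$ is below a given bound, in $\tilde{\mathcal O}(1)$ time per answer.

**Anchors in different largest nodes.** For each $t\in\mathcal T$ and level $k$, scan the at most $K/g$ nodes of size $Kg$ in order. Maintain the minimum of $F(t-1,k;c_t)$ over the earlier nodes, and descend into the current node to list the anchors that it improves. This takes $\tilde{\mathcal O}(n^{3/2}/g+z)$ time.

**Critical pairs.** Any remaining pair $a\prec b$ is separated by the children $v'\prec v''$ of a unique node $v$. Call $(t,v)$ *critical* if $t\in\mathcal T$ and

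$$\min_k\{F_{v'}(t-1,k;c_t)+s_t+\xi c_t+G_{v''}(t,k+\xi;c_t)\}<0.\tag{4}$$

This condition can be *checked directly* in $\tilde{\mathcal O}(1)$ time. There are at most $z$ critical pairs for each node size. Once they are known, descents in $v''$ give the remaining improving pairs in $\tilde{\mathcal O}(z)$ time. The smallest value reported for $(t,b)$ is $\operatorname{val}(t,b)$. It therefore suffices to find the critical pairs for one size $\nu$.

Build the rules of Lemma 2 for all dyadic intervals and all end levels, in $\tilde{\mathcal O}(n)$ time. Delete the entries with $t\notin\mathcal T$ and discard empty lists.

A *cell* $(I,v)$, with $I=[u,u']$ dyadic, is *clean* if $I$ contains no event of $v$. For a clean cell and end levels $k_1,k_2$, put

$$\Phi_{I,v}(c)=F_{v'}(u,k_1;c)+M_{r_v}(u,u')[k_1,k_2]+G_{v''}(u',k_2;c).$$

For a period $t$ of $I$, the left side of (4) is the minimum over $k_1,k_2$ of $F_{v'}(u,k_1;c_t)+H_{r_v}(t)+G_{v''}(u',k_2;c_t)$. By (1), the pair $(t,v)$ is critical exactly when some end levels, rule $(A,J,\omega)$ and entry $(t,\sigma)\in A$ satisfy

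$$r_v\in J\quad\text{and}\quad\sigma+\omega+\Phi_{I,v}(c_t)<0.\tag{5}$$

We treat the 49 choices of $(k_1-N_u,\,k_2-N_{u'})$ separately and ignore infinite functions. The nodes with $r_v\in J$ are consecutive. By the last assertion of Lemma 2, a critical pair satisfies (5) in only $\tilde{\mathcal O}(1)$ ways for a given $I$. The tests below therefore have $\tilde{\mathcal O}(z)$ answers in total.

### 5.3. Resolution for small nodes

Suppose $\nu\le K/Y$. Check directly the $\mathcal O(n)$ pairs $(t,v)$ for which $t-1$ or $t$ is an event of $v$. Partition the other periods of each node into clean cells. There are $\tilde{\mathcal O}(n)$ cells. Compute each $\Phi_{I,v}$ explicitly, in $\tilde{\mathcal O}(\nu)$ time.

Fix $I$, and let $n_I\le n$ be $\nu$ times its number of cells. Build a balanced tree over these cells in the order $\prec$. Each vertex stores the minimum $\Phi$ of the functions below it, for a total size of $\tilde{\mathcal O}(n_I)$.

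Each rule becomes $\mathcal O(\log n)$ tests of its list against a stored function, with offset $\omega$. For each answer, a descent in the tree identifies the cells satisfying (5). There are $\tilde{\mathcal O}(|I|)$ tests.

The tests with $\min(|A|,|\Phi|)\le K/g$ take $\tilde{\mathcal O}(|I|K/g)$ time by Lemma 5(i), apart from their answers.

For the others, apply Lemma 5(ii) with $\mu=g^2$ to the lists and functions of size greater than $K/g$. A function is viewed as a profile whose second chain is the zero function. We have

$$n_1=\tilde{\mathcal O}(|I|),\quad q_1=\tilde{\mathcal O}(|I|g/K),\quad n_2=\tilde{\mathcal O}(n_I),\quad q_2=\tilde{\mathcal O}(Kg),$$

so that $q_2n_1+q_1n_2=\tilde{\mathcal O}(|I|Kg)$.

A given pair $(A,\Phi)$ is tested $\tilde{\mathcal O}(1)$ times, by Lemma 2 applied to one entry of $A$ and one cell below $\Phi$. The sum of $|A|+|\Phi|$ over these tests is therefore also $\tilde{\mathcal O}(|I|Kg)$. Apart from the answers, the time for $I$ is

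$$\tilde{\mathcal O}\big(|I|K/g+(|I|+n_I)g^{2\kappa}\big).$$

Since $\sum_I|I|=\tilde{\mathcal O}(n)$ and $\sum_In_I=\tilde{\mathcal O}(nK/Y)$, the total is $\tilde{\mathcal O}(n^{3/2}/g+(n+z)g^{2\kappa})$.

### 5.4. Resolution for the remaining nodes

Suppose $K/Y<\nu\le Kg$. The functions $\Phi_{I,v}$ are now too large to write down, so we use their chains.

Call the dyadic intervals of length $K/g$ *blocks*. There are at most $Kg$ blocks and $KY$ nodes, hence at most $ngY$ cells. Only $\mathcal O(n)$ of these cells are not clean. Checking all their periods directly takes $\tilde{\mathcal O}(nK/g)$ time.

A clean block lies within one window of its node. So $\Phi_{I,v}$ is the minimum of at most 49 functions, each given by offsets on a profile made of a forward and a backward chain of that window. There are $\mathcal O(n^{3/4}Y)$ such profiles, of total size $\mathcal O(n^{5/4}g)$. Each has size $\mathcal O(Kg)$ and $\mathcal O(E)$ functions.

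We use the following scheme twice. Divide the nodes into $\Gamma$ groups. Suppose that each pair of a block and a group has $\tilde{\mathcal O}(\lambda)$ lists of total size $\tilde{\mathcal O}(K/g)$, and that each clean cell needs $\tilde{\mathcal O}(\lambda)$ tests. Apply Lemma 5(ii) with $\mu=\lambda g^3Y$, separately for each epoch and group.

An epoch has at most $n^{1/4}g$ blocks, so each application has $n_1=\tilde{\mathcal O}(n^{3/4})$ and $q_1=\tilde{\mathcal O}(\lambda n^{1/4}g)$. Every profile belongs to exactly one application. Summing over the applications,

$$\sum(n_1+n_2)=\tilde{\mathcal O}(n\Gamma+n^{5/4}g),\qquad\sum(q_2n_1+q_1n_2)=\tilde{\mathcal O}\big(n^{3/2}(Y+\lambda g^2)\big).$$

There are $\tilde{\mathcal O}(ngY\lambda)$ tests. Each takes $\tilde{\mathcal O}(Kg/\mu+E\mu^\kappa)$ time apart from its answers, including the computation of its offsets. The scheme therefore takes expected time

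$$\tilde{\mathcal O}\big(n^{3/2}/g+n\Gamma\mu^\kappa+(n^{5/4}+z)\mu^{\kappa+1}\big).\tag{6}$$

**Long lists.** Call a list *long* if it has more than $K/(gm)$ entries. A block has $\tilde{\mathcal O}(m)$ long lists. By Lemma 2, each occurs in $\tilde{\mathcal O}(1)$ rules that apply to a given node. Use the scheme with $\Gamma=1$ and $\lambda=m$, testing every applicable rule in every clean cell.

**Short lists.** Divide the nodes into groups of $m$ consecutive nodes. Since $m\le K$, we have $\Gamma=\mathcal O(KY/m)$. A rule applies to some whole groups and to at most $2m$ other nodes.

For a rule with a short list, check every entry directly against these other nodes. The blocks have $\tilde{\mathcal O}(n)$ rules altogether, so this takes $\tilde{\mathcal O}(n\cdot m\cdot K/(gm))=\tilde{\mathcal O}(n^{3/2}/g)$ time.

For each block and group, merge into one list the entries $(t,\sigma+\omega)$ from all short-list rules that apply to the whole group. By Lemma 2, this list has size $\tilde{\mathcal O}(K/g)$. All merged lists are thus built in $\tilde{\mathcal O}(n\Gamma)$ time. Use the scheme on them with $\lambda=1$. The middle term of (6) is

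$$\mathcal O\big(nKY(g^3Y)^\kappa/m\big)=\mathcal O(n^{3/2}/g).$$

Every instance of (5) has now been covered, within the time stated in Theorem 3. □

### 5.5. Overall complexity

*Proof of Theorem 1.* We choose the thresholds by random sampling, in the manner of Clarkson and Shor (1989). Let $\mathcal T_0$ contain all periods of the update. Obtain $\mathcal T_{i+1}$ by keeping each element of $\mathcal T_i$ independently with probability $1/2$, until the set is empty. The expected number of sets is $\mathcal O(\log n)$.

The number $\Omega=1+\sum_t(s_t+|c_t|)$ exceeds every finite $\operatorname{val}(t,b)$. Process the sets in reverse order, applying Theorem 3 to $\mathcal T_i$ with

$$\tau_b=\min\Big\{\Omega,\ \min_{t\in\mathcal T_{i+1}}\operatorname{val}(t,b)\Big\}.$$

The improving pairs determine the next thresholds, and finally the required minima.

For fixed $b$, sort $\mathcal T_i$ by value. Every improving period precedes the first element of $\mathcal T_{i+1}$, so there is at most one in expectation. Hence $\mathbb E[z\mid\mathcal T_i]\le n$.

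Put $\varepsilon_0=1/(4\kappa'+4)$, and let $g$ be the largest power of two not exceeding $n^{\varepsilon_0}$. If $g<2$, then $n$ is bounded by a constant and we use brute force. An update takes $\tilde{\mathcal O}(n^{3/2-\varepsilon_0})$ expected time. Summing over the divide and conquer gives $\tilde{\mathcal O}(T^{3/2-\varepsilon_0})$, which proves the bound for any $\varepsilon<\varepsilon_0$.

By Lemma 1 and Theorem 2, the final label is the optimal cost. We store a witness with every minimum. Each chosen subplan is then rebuilt by a dynamic program on seven levels, in time linear in its length. Randomness affects only the running time. □

## 6. Results on the hardness of the LS-CC-SUB

The reduction below uses small storage bounds, so it concerns the problem with arbitrary bounds.

**Theorem 4.** *Computing the minimum weight of a triangle in an $n$-vertex graph with polynomially bounded integer weights reduces, in $\mathcal O(n^2)$ time, to an LS-CC-SUB instance with $\mathcal O(n^2)$ periods and polynomially bounded non-negative integer data.*

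*Proof.* Take three copies of the vertex set, give missing edges a large weight, and shift all weights. We must then minimize $w_1(i,j)+w_2(j,x)+w_3(i,x)$ over $i,j,x\in\{1,\dots,n\}$, with weights in $[0,W]$. Put

$$\beta=3W+1,\quad c_0=2\beta n+1,\quad\Delta=(n+3)W+c_0n+1,\quad R=(n+1)\Delta,\quad C=R+1.$$

The instance is a sequence of *jumps* and *tolls*, whose costs involve two large numbers $\Lambda$ and $\Pi$. Between them, the bounds force the cumulative production to be $kC+r$ with $0\le r\le R$, where $k$ is the number of tolls passed. Initially $r=0$, and the final bounds force $r=R$.

A jump $(s,c)$ is one period with setup cost $s$ and unit cost $\Lambda+c$. It can increase $r$.

A toll consists of two periods with zero unit costs. One full batch crosses it and preserves $r$. Tolls are of two kinds, with $\omega\ge0$:

- Setup costs $(\Pi+\omega,\Pi)$ and intermediate bounds $[kC+\rho,(k+1)C+R]$ give a least crossing cost of $\Pi+\omega[r<\rho]$.
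- Setup costs $(\Pi,\Pi+\omega)$ and intermediate bounds $[kC,(k+1)C+\rho]$ give a least crossing cost of $\Pi+\omega[r>\rho]$.

Up to a known constant, any function of the integer $r$ that changes value $y$ times can thus be *charged* with $y$ tolls. The instance is as follows.

1. Offer a jump $(0,0)$. Then charge $2\Delta$ unless $r\in\{\Delta,2\Delta,\dots,n\Delta\}$.
2. For each $j=1,\dots,n$ in turn, charge $w_1(i,j)-w_1(i,j-1)$ at $r=i\Delta$ and zero elsewhere, where $w_1(i,0)=0$. Follow each of these charges by the $n$ jumps $(\Delta+\beta x^2+w_2(j,x),\ c_0-2\beta x)$, for $x=1,\dots,n$.
3. Charge $\beta x^2-c_0x+w_3(i,x)$ at $r=i\Delta+x$, and $2\Delta$ elsewhere. Then offer a jump $(0,0)$.

There are $\mathcal O(n^2)$ periods. The lower bounds are non-decreasing, so $d_t=L_t-L_{t-1}$ and $S_t=U_t-L_t$ define a valid instance with $I_0=0$ and $\underline S_t=h_t=0$.

Call an integer plan *regular* if it produces exactly one full batch in each toll. Choose $\Lambda$ larger than the cost of some regular plan with its $\Lambda$ and $\Pi$ terms omitted, and put $\Pi=\Lambda(R+1)$.

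A regular plan pays $\Pi$ per toll and $\Lambda R$ on its jumps. Any other integer plan pays an extra toll setup, or has a short batch and produces at least $R+1$ units in jumps. It is therefore not optimal. By Lemma 1 some optimal plan is integer, and hence regular.

We now compare regular plans, omitting their common constant. Negative charges total at least $-nW-c_0n=3W+1-\Delta$. A plan thus costs more than $\Delta+3W$ if it pays a penalty $2\Delta$, uses two jumps of stage 2, or increases $r$ by at least $\Delta$ in one such jump.

Every other plan uses exactly one jump $(j,x')$ of stage 2, from some $i\Delta$ to $i\Delta+x$. Crossing each toll at least cost, it pays

$$\Delta+\beta(x-x')^2+w_1(i,j)+w_2(j,x')+w_3(i,x).$$

Since $\beta>3W$, the minimum has $x=x'$ and equals $\Delta$ plus the minimum triangle weight. □

An $\mathcal O(T^{3/2-\delta})$ algorithm with $0<\delta\le1/2$ thus gives an $\mathcal O(n^{3-2\delta})$ algorithm for minimum-weight triangle. By the equivalence of Vassilevska Williams and Williams (2018), it also gives a truly subcubic algorithm for APSP with polynomially bounded integer weights. This explains the need for a tool such as Lemma 3 in Theorem 1.

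## References

Akbalik, A., Penz, B., and Rapine, C. (2015). Capacitated lot sizing problems with inventory bounds. *Annals of Operations Research*, 229:1–18.

Alman, J. and Vassilevska Williams, V. (2026). Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Chan, T. M. (2010). More algorithms for all-pairs shortest paths in weighted graphs. *SIAM Journal on Computing*, 39(5):2075–2089.

Chan, T. M., Vassilevska Williams, V., and Xu, Y. (2022). Hardness for triangle problems under even more believable hypotheses: reductions from real APSP, real 3SUM, and OV. *Proceedings of STOC 2022*.

Chazelle, B. (1993). Cutting hyperplanes for divide-and-conquer. *Discrete & Computational Geometry*, 9:145–158.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421.

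Florian, M. and Klein, M. (1971). Deterministic production planning with concave costs and capacity constraints. *Management Science*, 18:12–20.

Fredman, M. L. (1976). New bounds on the complexity of the shortest path problem. *SIAM Journal on Computing*, 5(1):83–89.

Love, S. F. (1973). Bounded production and inventory models with piecewise concave costs. *Management Science*, 20(3):313–318.

Mehiri, E.-M., Absi, N., and Suzanne, E. (2026). Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

Papadopoulos, K. (2026). Monge matrix searching for lot sizing with piecewise-concave production costs. arXiv:2610.03277.

Schönhage, A. (1981). Partial and total matrix multiplication. *SIAM Journal on Computing*, 10(3):434–455.

Spitzer, V. (n.d.). An $\mathcal O(T^3)$ algorithm for the lot-sizing problem with constant capacities and large inventory bounds. Preprint.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321.

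van Hoesel, C. P. M. and Wagelmans, A. P. M. (1996). An $O(T^3)$ algorithm for the economic lot-sizing problem with constant capacities. *Management Science*, 42(1):142–150.

Van Vyve, M. (2007). Algorithms for single-item lot-sizing problems with constant batch size. *Mathematics of Operations Research*, 32(3):594–613.

Vassilevska Williams, V. and Williams, R. (2018). Subcubic equivalences between path, matrix, and triangle problems. *Journal of the ACM*, 65(5):27.

Wolsey, L. A. (2006). Lot-sizing with production and delivery time windows. *Mathematical Programming*, 107:471–489.
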